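# On the Convergence of the ECP Method for Convex Nonsmooth MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the convergence theorem of Eronen, Mäkelä and Westerlund on the extended cutting plane method. The theorem concerns feasible mixed-integer problems with real-valued convex functions and a compact decision space. With zero tolerance and arbitrary subgradients, the method either stops at a global optimum or generates a sequence whose accumulation points are all global optima. The proof rests on one observation: the supremum of all the cuts is a continuous function that agrees with the constraint function at the iterates, and hence at their accumulation points. No bound on the subgradients is used.

**Keywords:** Convex nonsmooth MINLP; Extended cutting plane algorithm; Global convergence; Subgradient

## 1 Introduction

Convex Mixed-Integer NonLinear Programming (MINLP) problems are often solved through a sequence of Mixed-Integer Linear Programming (MILP) relaxations. Two methods of this kind are Outer Approximation (OA) (see e.g. [5, 8]) and the Extended Cutting Plane (ECP) method [13]. The latter descends from the algorithms of Cheney and Goldstein [4] and Kelley [9]. The convergence of these cutting plane methods is also used to justify other algorithms (see e.g. [11, 12]).

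Eronen, Mäkelä and Westerlund [6, theorem 3.2] showed that the ECP method converges for nonsmooth convex problems, whichever subgradients are used in the cuts (see also [7]). Their proof follows the classical pattern (see e.g. [9] and [2, section 4.1]). The slopes of the cuts are bounded uniformly, and the constraint violation is then estimated by the distance between two iterates.

This article proves the same theorem, under the same assumptions, with neither the slope bound nor the distance estimate. Instead, the continuity of real-valued convex functions is applied to the supremum of all the cuts. The separate results of [6] on the OA method are not treated.

The limit of the lower approximations has been used before in dynamic programming, and this is the closest earlier idea known to us. Akian, Chancelier and Tran [1, theorem 13] show that such a limit equals the value function at accumulation points of the trial points. They assume a common modulus of continuity and apply the Arzelà–Ascoli theorem. Bet and Fischer [3] use the continuity of a finite limit of convex lower approximations in analysing an optimal control algorithm. The point made here is that, for the ECP method, this continuity alone settles the matter.

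Section 2 states the problem, and section 3 contains the algorithm and the proof. The proof is compared with the classical one in section 4. An example follows in section 5 and conclusions in section 6.

## 2 The optimization problem

We study the problem

$$\begin{array}{lll} \min & f(x,y) & \\ \text{s.t.} & g_j(x,y) \leq 0,\quad j=1,\dots,J, & \qquad(\hat{P}) \\ & x \in X,\ y \in Y, & \end{array}$$

where $X\subset\mathbb{R}^n$ is a compact polyhedron and $Y\subset\mathbb{Z}^m$ is finite. The functions $f$ and $g_j$ are real-valued and convex on $\mathbb{R}^{n+m}$, which is the setting in which subgradients are defined in [6]. They need not be differentiable. As in [6], numbers $\mu_{min}$ and $\mu_{max}$ are given such that $\mu_{min}\le f\le\mu_{max}$ on the feasible set.

**Definition 2.1.** A vector $\xi$ is a *subgradient* of a convex function $\varphi:\mathbb{R}^d\to\mathbb{R}$ at $w$ if

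$$\varphi(w)+\xi^T(z-w)\le\varphi(z)\quad\text{for all } z\in\mathbb{R}^d .$$

Such a function has a subgradient at every point [10, theorem 23.4], so the cuts in the algorithm below can always be formed. The convergence proof uses one textbook fact about convex functions [10, corollary 10.1.1]. Its standard proof is included for completeness.

**Lemma 2.1.** Every convex function $\varphi:\mathbb{R}^d\to\mathbb{R}$ is continuous.

**Proof:** After a translation and the subtraction of a constant, it suffices to consider the origin and assume $\varphi(0)=0$. Let $C$ be the largest value of $\varphi$ at the signed coordinate vectors $\pm e_1,\dots,\pm e_d$. If $\|u\|_1\le1$, then $u$ is a convex combination of these vectors, with total weight $\|u\|_1$, and the origin. Hence $\varphi(u)\le C\|u\|_1$, and likewise $\varphi(-u)\le C\|u\|_1$. Convexity also gives $\varphi(u)+\varphi(-u)\ge0$, so $|\varphi(u)|\le C\|u\|_1$. □

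## 3 Convergence of the ECP method

We use the formulation of [6]. Write $z=(x,y,\mu)\in\mathbb{R}^{n+m+1}$ and set

$$\tilde g(z):=\max\{g_1(x,y),\dots,g_J(x,y),\,f(x,y)-\mu\},\qquad L:=X\times Y\times[\mu_{min},\mu_{max}].$$

Then $\tilde g$ is real-valued and convex, and $L$ is compact. The method is applied to

$$\min\ \mu\quad\text{s.t.}\quad \tilde g(z)\le0,\ z\in L. \qquad (P)$$

A global optimum $(\hat x,\hat y,\hat\mu)$ of $(P)$ gives a global optimum $(\hat x,\hat y)$ of $(\hat P)$. Indeed, $(\hat x,\hat y)$ is feasible in $(\hat P)$. If $(x,y)$ is also feasible, then $(x,y,f(x,y))$ is feasible in $(P)$, so $f(\hat x,\hat y)\le\hat\mu\le f(x,y)$.

**ECP Algorithm 3.1.**

Step 0. Fix a tolerance $\epsilon_g\ge0$. Put $\Omega^0=L$ and $i=0$.

Step 1. If $\Omega^i$ is empty, stop. Otherwise let $z^i=(x^i,y^i,\mu^i)$ be any solution of the MILP problem $\min\{\mu\mid z\in\Omega^i\}$.

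Step 2. If $\tilde g(z^i)\le\epsilon_g$, stop and return $z^i$.

Step 3. Take any subgradient $\xi^i$ of $\tilde g$ at $z^i$ and put

$$l^i(z):=\tilde g(z^i)+(\xi^i)^T(z-z^i),\qquad \Omega^{i+1}:=\{z\in\Omega^i\mid l^i(z)\le0\}.$$

Step 4. Increase $i$ by one and return to step 1.

The sets $\Omega^i$ are compact and nested, and by definition 2.1 the affine functions $l^i$ satisfy

$$l^i\le\tilde g\ \text{ everywhere},\qquad l^i(z^i)=\tilde g(z^i). \tag{1}$$

The main step of the proof is the following.

**Lemma 3.1.** If algorithm 3.1 generates an infinite sequence $(z^i)$, then each of its accumulation points $\hat z$ is feasible in $(P)$.

**Proof:** Let

$$h(z):=\sup_{i\ge0}\,l^i(z).$$

As a supremum of affine functions, $h$ is convex. By (1) we have $l^i\le h\le\tilde g$, so $h$ is real-valued and $h(z^i)=\tilde g(z^i)$ for every $i$. Both $h$ and $\tilde g$ are continuous by lemma 2.1, and therefore $h(\hat z)=\tilde g(\hat z)$.

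Each $\Omega^i$ is closed and contains $z^i,z^{i+1},\dots$, so it contains $\hat z$. Thus $\hat z\in L$ and $l^i(\hat z)\le0$ for all $i$, which gives $\tilde g(\hat z)=h(\hat z)\le0$. □

Theorem 3.2 of [6] now follows by the usual relaxation argument.

**Theorem 3.1.** Let $(\hat P)$ satisfy the assumptions of section 2 and have a feasible point, and let $\epsilon_g=0$. For any choices in steps 1 and 3, algorithm 3.1 either stops at a global optimum of $(P)$ or generates an infinite sequence. In the latter case the sequence has an accumulation point, and every accumulation point is a global optimum of $(P)$.

**Proof:** Let $z=(x,y,\mu)$ be any feasible point of $(P)$. By (1) it satisfies every cut, so it belongs to every $\Omega^i$. Hence each MILP problem has a solution, and $\mu^i\le\mu$.

If the algorithm stops, let $\hat z$ be the last iterate. Otherwise let $\hat z$ be any accumulation point; one exists because $L$ is compact. Then $\hat z$ is feasible, by step 2 or by lemma 3.1, and its last coordinate satisfies $\hat\mu\le\mu$. Since $z$ was an arbitrary feasible point, $\hat z$ is a global optimum. □

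In the infinite case the values $\mu^i$ are nondecreasing, so the whole sequence $(\mu^i)$ tends to the optimal value. Lemma 3.1 also shows that the algorithm stops whenever $\epsilon_g>0$ or $(P)$ is infeasible, since an infinite run would produce a feasible point $\hat z$ with $\tilde g(\hat z)\ge\epsilon_g$.

## 4 About the classical proof

The shortest form of the classical argument known to us starts from $l^i(\hat z)\le0$ and applies the Cauchy–Schwarz inequality:

$$\tilde g(z^i)\le(\xi^i)^T(z^i-\hat z)\le\|\xi^i\|\,\|z^i-\hat z\|. \tag{2}$$

Passing to the limit along a subsequence uses two facts: the continuity of $\tilde g$ on the left, and a bound on $\|\xi^i\|$ independent of $i$ on the right. The second fact must be assumed or proved separately. In [6] it comes from two quoted results, namely that convex functions are locally Lipschitz continuous and that a Lipschitz constant bounds the subgradients. An $\epsilon/3$ estimate with two iterates then completes the argument.

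The proof of lemma 3.1 needs only the continuity of convex functions, which the classical proof already uses. The slopes $\xi^i$ never appear in it, and the estimate (2) is not needed. On the other hand, the proof is purely qualitative. A slope bound remains useful for bounding the number of iterations when $\epsilon_g>0$.

## 5 An example problem

The following problem illustrates the role of $h$:

$$\min\ -x\quad\text{s.t.}\quad x^2+|y|\le0,\quad 0\le x\le1,\quad y\in\{0,1\}.$$

Take $\mu_{min}=-1$, $\mu_{max}=0$ and $\epsilon_g=0$. Here $\tilde g(z)=\max\{x^2+|y|,\,-x-\mu\}$. One admissible run starts with $z^0=(0,0,-1)$ and $l^0(z)=-x-\mu$. With $t_i=2^{1-i}$, it continues with

$$z^i=(t_i,0,-t_i),\qquad l^i(z)=2t_ix-t_i^2,\qquad i\ge1,$$

because the cut $l^i(z)\le0$ reads $x\le t_{i+1}$.

No iterate is feasible, but the sequence tends to the global optimum $(0,0,0)$, where $h=\tilde g=0$. At the point $(0,1,0)$ we have $h=0$ and $\tilde g=1$, so this infeasible point satisfies every cut. Thus the cuts need not recover the feasible set even in the limit. It is enough that $h$ and $\tilde g$ agree where the iterates accumulate.

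## 6 Conclusions

The convergence theorem of [6] for the ECP method was proved for real-valued convex functions, a compact decision space and arbitrary subgradients. Feasibility of the accumulation points follows because two continuous functions that agree along a sequence also agree at its accumulation points. Optimality follows because every MILP problem is a relaxation.

## References

[1] AKIAN, M., CHANCELIER, J.-P., AND TRAN, B. A stochastic algorithm for deterministic multistage optimization problems. arXiv:1810.12870 (2018, revised 2020).

[2] BERTSEKAS, D. P. *Convex Optimization Algorithms*. Athena Scientific, Belmont, 2015.

[3] BET, G., AND FISCHER, M. An algorithm to construct subsolutions of convex optimal control problems. arXiv:2103.00936 (2021).

[4] CHENEY, E. W., AND GOLDSTEIN, A. A. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik 1* (1959), 253–268.

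[5] DURAN, M. A., AND GROSSMANN, I. E. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Mathematical Programming 36*, 3 (1986), 307–339.

[6] ERONEN, V.-P., MÄKELÄ, M. M., AND WESTERLUND, T. *On Convex Nonsmooth MINLP*. TUCS Technical Report 988, Turku Centre for Computer Science, 2010.

[7] ERONEN, V.-P., MÄKELÄ, M. M., AND WESTERLUND, T. On the generalization of ECP and OA methods to nonsmooth convex MINLP problems. *Optimization 63*, 7 (2014), 1057–1073.

[8] FLETCHER, R., AND LEYFFER, S. Solving mixed integer nonlinear programs by outer approximation. *Mathematical Programming 66* (1994), 327–349.

[9] KELLEY, J. E. The cutting-plane method for solving convex programs. *Journal of SIAM 8*, 4 (1960), 703–712.

[10] ROCKAFELLAR, R. T. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[11] SERRANO, F., SCHWARZ, R., AND GLEIXNER, A. On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157 (2019).

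[12] TAMM, E., AND KRONQVIST, J. Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897 (2026).

[13] WESTERLUND, T., AND PETTERSSON, F. An extended cutting plane method for solving convex MINLP problems. *Computers & Chemical Engineering 19*, Supplement (1995), 131–136.
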